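# Estimation of a function in Gaussian stationary noise with an arbitrary unknown spectrum

Claude

*Autonomous unpublished manuscript*

## 1. Statistical problem

A process $Y$ is recorded on $[-T,T]$,
$$dY(t)=s(t)\,dt+dX(t).$$
The function $s$ lies in a known set $\mathscr L_*$ of pseudo-periodic functions, described in Section 2. The data are the integrals $\mathbf y[\varphi]=\int\varphi\,dY$, where $\varphi$ runs over the set $\mathscr D_T$ of smooth functions supported in $[-T,T]$.

Write $\hat\varphi(v)=\int e^{ivt}\varphi(t)\,dt$. The noise is centred and Gaussian, with stationary increments:
$$\int\varphi\,dX=\int\hat\varphi\,d\zeta,\qquad \mathbf E|\zeta(dv)|^2=\sigma(dv),\qquad \int\frac{\sigma(dv)}{1+v^2}<\infty .$$
Since $s$ is complex, we take the noise to be *circular*: the orthogonal random measure $\zeta$ has independent, identically distributed real and imaginary parts. Nothing else is assumed about the spectral measure $\sigma$.

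The risk is measured in the Stepanov norm,
$$R(\hat s,\sigma)=\sup_{s\in\mathscr L_*}\mathbf E\|\hat s-s\|^2_{\mathscr L},\qquad \|s\|_{\mathscr L}^2=\sup_x\int_x^{x+1}|s(t)|^2dt .$$
The minimax risk $R(T,\sigma)$ is the infimum over estimators that may depend on $\sigma$. An estimator that does not depend on $\sigma$ will be called *blind*.

Solev [1] asked for a blind estimator with risk comparable to $R(T,\sigma)$, and proposed one for spectral densities satisfying the Muckenhoupt condition. His later papers [2] keep this condition or a local form of it. The classical efficiency theory, surveyed by Ginovyan [3], also prescribes the behaviour of the spectrum. Juditsky and Nemirovski [4] and Ostrovskii [5] learn a filter from the data, but their noise is white and their bounds grow as a power of the norm of the filter. Blind prediction has been studied under restrictions on the spectrum by Espinasse, Gamboa and Loubes [6] and by Dokuchaev [7].

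We ask what a blind estimator can do with no such restriction. A linear statistic with frequency response $h(v-u)$, $h(0)=1$, estimates the amplitude of the harmonic $e^{iut}$ with variance $\int|h(v-u)|^2\sigma(dv)$. Our results are the following.

- One explicit blind estimator obeys Chebyshev's inequality with variance $\int|h(v-u)|^4\sigma(dv)$, up to a squared logarithm of the gain of $h$. This holds for every $\sigma$ and every filter $h$ somewhat shorter than half the record (Theorem 1). The exponent 4 cannot be lowered (Theorem 4).
- If $R(T_0,\sigma)=0$, the risk of the same estimator tends to zero with its regularization parameter as soon as $T>2T_0+4/\kappa$. Here $\kappa$ is the separation of the signal frequencies (Theorem 2).
- Krein's extrapolation problem can be solved without the spectrum. One procedure continues every real or circular stationary Gaussian process that is determined by an interval of a given length, from any interval more than twice as long (Theorem 3).

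Blind exact recovery is impossible for general non-Gaussian noise, however long the record (Section 6). We do not know whether the logarithms or the factor 2 are necessary.

Below, $C$ denotes absolute constants unless a dependence is indicated.

## 2. Parametric set $\mathscr L_*$

Let $\Lambda\subset\mathbb R$ be a set whose points are at least $\kappa>0$ apart. For $L,\beta>0$, the set $\mathscr L_*$ consists of the functions
$$s(t)=\sum_{u\in\Lambda}a(u)e^{iut},\qquad \sum_{u\in\Lambda}\frac{|a(u)|^2}{b_u^2}\le1,\qquad b_u=L(1+|u|)^{-\beta}.$$
By the inequality of Paley and Wiener, $\|s\|^2_{\mathscr L}\le C(\kappa)\sum|a(u)|^2$.

Ingham [8] proved that the exponentials $e^{iut}$, $u\in\Lambda$, form a Riesz sequence on every interval longer than $2\pi/\kappa$. Hence there is a conjugate system $\psi_u$, supported in $|t|\le 7/(2\kappa)$, such that $\hat\psi_u(u')=\delta_{u,u'}$ on $\Lambda$ and $|\hat\psi_u|\le C$ on $\mathbb R$.

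The letter $\chi$ always denotes a smooth even probability density with suitably small support. Take the support in $|t|\le1/(2\kappa)$ and put
$$\hat q_u(v)=\hat\psi_u(v)\hat\chi(v-u),\qquad \tau=4/\kappa .$$
Then $q_u\in\mathscr D_\tau$, and for $|t|\le T-\tau$ we can compute
$$y_u(t)=e^{-iut}\,\mathbf y[q_u(\cdot-t)]=a(u)+\int e^{ivt}\,\zeta_u(dv).\tag{1}$$
Here $\zeta_u$ is circular, with the finite spectral measure
$$\mu_u(dv)=|\hat q_u(u+v)|^2\sigma(u+dv)\le C\sigma(u+dv).\tag{2}$$
Each coefficient is thus the mean of an observed stationary process.

## 3. Arbitrary spectral measures

The three propositions of this section take the place of the Muckenhoupt condition. Fix a finite measure $\mu$ and numbers $S,\varepsilon>0$. Let $\mathcal H=\mathcal H_S$ be the space of entire functions $h=\hat\psi$ with $\psi\in L^2(-S,S)$, and let $\|h\|=\|\psi\|_{L^2}$. We use the equivalent norm
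$$N(h)=\big(\|h\|_{L^4(\mu)}^2+\varepsilon\|h\|^2\big)^{1/2}.$$

A *weight* is a function $\phi\ge0$ with $\|\phi\|_{L^2(\mu)}\le1$. It defines the measure $W=\phi\mu+\frac{\varepsilon}{2\pi}dv$, whose $L^2$-norm satisfies $\|h\|_W\le N(h)$. For an orthonormal basis $e_j$ of $\mathcal H$ in this norm, put
$$K_W(v)=\sum_j|e_j(v)|^2=\sup_{h\ne0}\frac{|h(v)|^2}{\|h\|_W^2}.$$

Each $F\in\mathcal H$ gives a weight $\phi_F=|F|^2/\|F\|^2_{L^4(\mu)}$, taken to be zero if the denominator vanishes. For this weight the convex functionals $N^2$ and $\|\cdot\|_W^2$ have the same value and the same directional derivatives at $F$. Therefore:

**(M)** *If $F$ minimizes $N$ on a closed affine subspace of $\mathcal H$, then for $\phi=\phi_F$ it also minimizes $\|\cdot\|_W$ there, and the two minima are equal.*

**The random form.** Let $Z$ be a real centred Gaussian linear functional on real $L^2(\mu)$ such that
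$$\mathbf EZ(F)^2\le\int F^2d\mu,\qquad \mathbf EZ(F)Z(G)\ge\frac12\int FG\,d\mu\quad\text{for }F,G\ge0.\tag{3}$$
If $\zeta$ is circular with spectral measure $\mu$, then $Z_\theta=\operatorname{Re}(e^{-i\theta}\zeta)$ satisfies (3), since its covariance is $\frac12\int FG\,d\mu$. If $\zeta$ comes from a real process, then $\operatorname{Re}\zeta$ satisfies (3), since its covariance is $\frac12\int F(v)(G(v)+G(-v))\,\mu(dv)$.

Extend $Z$ complex-linearly and put $z(t)=Z(e^{ivt})$. For $h=\hat\psi_1$ and $g=\hat\psi_2$ consider the bounded Hermitian form
$$A(h,g)=\iint z(t-t')\,\psi_1(t)\overline{\psi_2(t')}\,dt\,dt'=Z(h\bar g).\tag{4}$$

Let $\mathcal A=h+\mathcal N$ be a closed affine subspace of $\mathcal H$, and let $B$ be a bounded sesquilinear form with $\operatorname{Im}B(g,g)\ge c\|g\|^2$, $c>0$. By the Lax–Milgram lemma there is a unique $h_*\in\mathcal A$ with $B(h_*,g)=0$ for all $g\in\mathcal N$. Define the Schur complement
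$$\Phi(B)=B(h_*,h)=B(h_*,h_*).$$
If a bounded Hermitian form $B_1$ vanishes whenever one argument is in $\mathcal N$, then
$$\Phi(B+B_1)=\Phi(B)+B_1(h,h).\tag{5}$$
We write $\Phi_Z=\Phi(A+i\varepsilon)$, where $i\varepsilon$ stands for $i\varepsilon\langle\cdot,\cdot\rangle$. Its size is governed by the deterministic quantity
$$D(\mathcal A)=\inf_{h\in\mathcal A,\ \phi}\Big\{\int|h|^2K_W\,d\mu+N(h)^2\Big\}.$$

**Proposition 1.** *Let $r>0$.*

*(a) Under (3), $\ \mathbf P(|\Phi_Z|>r)\le CD(\mathcal A)/r$.*

*(b) If $\zeta$ is circular and $|\sin(\theta-\theta')|\ge1/2$, then*
$$\mathbf P\big(|\Phi_{Z_\theta}|>r,\ |\Phi_{Z_{\theta'}}|>r\big)\le CD(\mathcal A)^2/r^2.$$

The proof averages over one Gaussian coordinate on which $A$ depends monotonically. This device comes from the theory of random operators; see Simon and Wolff [9] and Aizenman and Molchanov [10]. Here it lets the noise supply a regularization adapted to the unknown measure $\mu$.

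*Proof.* Fix $h\in\mathcal A$ and a weight $\phi$. If $\mu=0$, then $|\Phi_Z|\le\varepsilon\|h\|^2$ and both claims are clear. Otherwise we may assume $\|\phi\|_{L^2(\mu)}=1$, because enlarging $\phi$ lowers $K_W$. Put
$$\xi=\frac{Z(\phi)}{(\mathbf EZ(\phi)^2)^{1/2}},\qquad A_1=\mathbf E[\xi A],\qquad A_0=A-\xi A_1 .$$
The form $A_0$ is independent of $\xi$. By (3), the form $A_1$ is nonnegative, and $U=A_1+\varepsilon$ satisfies
$$\tfrac12\|g\|_W^2\le U(g,g)\le N(g)^2.\tag{6}$$
The function
$$m(w)=\Phi(A_0+wA_1+i\varepsilon)$$
is analytic in a neighbourhood of the closed upper half-plane. In that half-plane $\operatorname{Im}m\ge0$, and $m(\xi)=\Phi_Z$.

We first estimate $m(i)=\Phi(A_0+iU)$. Let $e_j$ be a $U$-orthonormal basis and put $\Sigma=\sum_j|A_0(e_j,h)|^2$. Since $U(h_*,h_*)=\operatorname{Im}m(i)\le|m(i)|$,
$$|m(i)|=|A_0(h_*,h)+iU(h_*,h)|\le|m(i)|^{1/2}\big(\Sigma^{1/2}+N(h)\big).$$
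Thus $|m(i)|\le2\Sigma+2N(h)^2$. By (3) and (6),
$$\mathbf E\Sigma\le\sum_j\mathbf E|Z(e_j\bar h)|^2\le2\int|h|^2K_W\,d\mu .$$
A sum of squares of centred Gaussian variables satisfies $\mathbf E\Sigma^2\le3(\mathbf E\Sigma)^2$. Hence
$$\big(\mathbf E|m(i)|^2\big)^{1/2}\le C\Big(\int|h|^2K_W\,d\mu+N(h)^2\Big).\tag{7}$$

Now consider the harmonic function $\operatorname{Re}\frac{m}{m+ir}$. It takes values in $[0,1]$, is at least $1/2$ where $|m|\ge r$, and never exceeds $|m|/r$. Poisson's formula at the point $i$ gives
$$\int_{\{t:\,|m(t)|>r\}}\frac{dt}{\pi(1+t^2)}\le\frac{2|m(i)|}{r}.\tag{8}$$
The normal density is at most twice the Cauchy density. Conditioning on $A_0$ and using (7), we get (a).

In (b), the variables $\xi_\theta$ and $\xi_{\theta'}$ are real linear functions of $\int\phi\,d\zeta$. The two forms $A_0$ are jointly independent of this integral. The correlation of $\xi_\theta$ and $\xi_{\theta'}$ is $\cos(\theta-\theta')$, so their joint density is at most $C$ times a product of two Cauchy densities. By (8), the probability in (b) is at most $Cr^{-2}\,\mathbf E|m_\theta(i)m_{\theta'}(i)|$. It remains to apply the Cauchy–Schwarz inequality and (7). ∎

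To bound $D(\mathcal A)$ we need to count the dimensions of $\mathcal H$ that are concentrated near the origin. For $p>0$ put
$$I_W(p)=\int\frac{p^2}{v^2+p^2}\,K_W(v)\,W(dv).$$
The next estimate uses standard ideas from the Krein–de Branges theory [11].

**Proposition 2.** *Let $\Delta(v)$ be either $1$ or $v^2+p^2$. Let $k$ minimize $\|\Delta k\|_W$ among entire functions with $\Delta k\in\mathcal H$ and $k(0)=1$. Then $k$ is real on $\mathbb R$, has only real zeros, and*
$$I_W(p)\le4+\log|k(ip)|^2.$$

*Proof.* Let $\mathcal G$ be the Hilbert space of entire $G$ with $\Delta G\in\mathcal H$, normed by $\|\Delta G\|_W$. It is closed under division of $G$ by $v-w$ when $G(w)=0$. The map $G\mapsto\overline{G(\bar v)}$ is an isometry of $\mathcal G$, so $k$ is real by uniqueness.

On $\mathcal G_0=\{G:G(0)=0\}=k^\perp$ define $\Omega G=G/v$. In the time domain this is integration on a finite interval, so $\Omega$ is compact. Let $\Omega_0$ be $\Omega$ followed by the orthogonal projection onto $\mathcal G_0$. The inner product is an integral over the real line, so $\Omega_0$ is self-adjoint.

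For complex $t\ne0$, the equation $\Omega_0G=G/t$ means that $G$ is a multiple of $vk(v)/(1-v/t)$. This function belongs to $\mathcal G_0$ exactly when $k(t)=0$. Hence the distinct zeros $t_j$ of $k$ are real, and the nonzero eigenvalues of $\Omega_0$ are the numbers $1/t_j$, each simple.

Order the $t_j$ by modulus, setting $1/t_j=0$ after the last one if there are finitely many. As $\Omega-\Omega_0$ has rank at most one, the singular values of $\Omega$ satisfy $s_{j+1}\le1/|t_j|$.

Let $G_j$ be an orthonormal eigenbasis of $\Omega^*\Omega$. Jensen's inequality for the concave function $x/(1+x)$ gives
$$\int\frac{p^2}{v^2+p^2}|\Delta G_j|^2dW\le\frac{p^2s_j^2}{1+p^2s_j^2}\le\log(1+p^2s_j^2).$$
At most four vectors complete $\Delta G_2,\Delta G_3,\dots$ to an orthonormal basis of $\mathcal H$, and each contributes at most 1 to $I_W(p)$. Therefore
$$I_W(p)\le4+\sum_j\log(1+p^2/t_j^2).$$
The function $k$ is real, of exponential type, and has only real zeros. By Hadamard's factorization the last sum is at most $\log|k(ip)|^2$. ∎

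**Proposition 3.** *Let $\mathcal A=\{h\in\mathcal H:h(0)=1\}$, $0<\delta<S$ and $p_0>0$. Suppose that $h,h_1\in\mathcal A\cap\mathcal H_{S-\delta}$, and that $|h(ip)|\le M$ for $0\le p\le p_0$. Then*
$$D(\mathcal A)\le C\log(eM)\,\max\big\{N(h)^2,\ \coth^2(\delta p_0/2)\,N(h_1)^2\big\}.$$

*Proof.* Put $\lambda(p)=\min\{N(g)^2:g\in\mathcal H,\ g(ip)=1\}$, and let $g_p$ be the minimizer. The function $\lambda$ is positive and continuous, because $\lambda(p)^{-1/2}$ is the dual norm of evaluation at $ip$.

We claim that if $p>0$, $F\in\mathcal A$, $F(ip)=0$ and $\lambda(0)\le4M^2\lambda(p)$, then
$$D(\mathcal A)\le CN(F)^2\log(eM).\tag{9}$$
Take $\phi=(\phi_F+\phi_{g_p})/2$, and let $k$ be as in Proposition 2 with $\Delta=1$. By (M),
$$\tfrac12\lambda(p)|k(ip)|^2\le\|k\|_W^2\le\lambda(0),$$
so $I_W(p)\le4+\log(8M^2)$. The function $\tilde F=F/(1+iv/p)$ lies in $\mathcal A$, and $N(\tilde F)\le N(F)$. Also $|F|^2\le2N(F)^2\phi$ almost everywhere with respect to $\mu$. Hence
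$$\int|\tilde F|^2K_W\,d\mu\le2N(F)^2I_W(p),$$
which proves (9). It remains to find $p$ and $F$.

Suppose first that $\lambda(0)=4M^2\lambda(p)$ for some $p\in(0,p_0]$. Then $g=h(ip)g_p$ satisfies $N(g)\le\frac12\lambda(0)^{1/2}$. Consequently $N(g)\le\frac12N(h)$ and $|g(0)|\le\frac12$. Apply (9) to
$$F=\frac{h-g}{1-g(0)},\qquad N(F)\le3N(h).$$

Otherwise, since $M\ge1$, continuity gives $\lambda(0)<4M^2\lambda(p_0)$. Apply (9) with $p=p_0$ to
$$F(v)=h_1(v)\,\frac{e^{i\delta v}-e^{-\delta p_0}}{1-e^{-\delta p_0}},\qquad N(F)\le\coth(\delta p_0/2)\,N(h_1).\qquad∎$$

## 4. Blind estimator

We start with an example. Let $y(t)=a+\xi e^{i\omega t}$, where $\xi\ne0$ and $\omega\ne0$ are unknown. No fixed linear filter removes the second term for all $\omega$. Nevertheless
$$a=y(0)-\frac{y'(0)^2}{y''(0)}.$$
The right side is a Schur complement of a matrix built from the data. Aitken's and Shanks's transformations [12] have the same form. We use a continuous version of them.

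Let $T>\tau$ and $S=(T-\tau)/2$. Given a function $y$ on $[-2S,2S]$, define on $L^2(-S,S)$ the self-adjoint operator
$$(\mathbf A_y\psi)(t')=\frac12\int_{-S}^S\Big(y(t-t')+\overline{y(t'-t)}\Big)\psi(t)\,dt,$$
and put
$$\alpha_\varepsilon(y)=\operatorname{Re}\frac1{\langle(\mathbf A_y+i\varepsilon)^{-1}\mathbf 1,\mathbf 1\rangle}.\tag{10}$$

The fraction in (10) is $\Phi$ for the form of $\mathbf A_y+i\varepsilon$ and $\mathcal A=\{h:h(0)=1\}$. Indeed, $h_*=\hat\psi_*$ satisfies $(\mathbf A_y+i\varepsilon)\psi_*=\Phi\cdot\mathbf 1$ and $\langle\psi_*,\mathbf 1\rangle=1$. A constant kernel gives a multiple of the form $h(0)\overline{g(0)}$. So (1) and (5) show that
$$\alpha_\varepsilon(e^{-i\theta}y_u)=\operatorname{Re}\big(e^{-i\theta}a(u)\big)+\operatorname{Re}\Phi_{Z_\theta},\qquad Z_\theta=\operatorname{Re}(e^{-i\theta}\zeta_u).\tag{11}$$

Let $\hat a_\varepsilon(u)$ be the median, taken separately in the real and imaginary parts, of the three numbers
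$$e^{i\theta}\big(\alpha_\varepsilon(e^{-i\theta}y_u)+i\,\alpha_\varepsilon(e^{-i(\theta+\pi/2)}y_u)\big),\qquad\theta=0,\ \pi/6,\ \pi/3 .$$
By (11), the error $\hat a_\varepsilon(u)-a(u)$ does not depend on $s$.

To estimate $s$ we use Solev's stopping rule [1] with a larger threshold. Enumerate $\Lambda$ as $u_1,u_2,\dots$ by increasing modulus. Let $J$ be the first index with
$$\sum_{j\le J}|\hat a_\varepsilon(u_j)|^2/b_{u_j}^2>4,$$
and let $J=\infty$ if there is none. Keep the coefficients with $j<J$ and replace the others by zero. Project the result in $\ell^2$ onto the ellipsoid that defines $\mathscr L_*$. This gives a blind estimator $\hat s_\varepsilon\in\mathscr L_*$.

Put $M_\delta(h)=\max_{0\le p\le1/\delta}|h(ip)|$ and
$$V_\varepsilon(u)=\inf\ \log^2\!\big(eM_\delta(h)\big)\Big(\int|h(v-u)|^4\sigma(dv)+\varepsilon^2\|h\|^4\Big),$$
where the infimum is over $0<\delta<S$ and $h\in\mathcal H_{S-\delta}$ with $h(0)=1$.

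**Theorem 1.** *Let the noise be circular Gaussian with any spectral measure $\sigma$. Let $T>\tau$ and $\varepsilon>0$. Then for all $s\in\mathscr L_*$, $u\in\Lambda$ and $r>0$,*
$$\mathbf P\big(|\hat a_\varepsilon(u)-a(u)|>r\big)\le\frac{C\,V_\varepsilon(u)}{r^2}.\tag{12}$$
*Moreover,*
$$R(\hat s_\varepsilon,\sigma)\le C(\kappa)\inf_{n\ge0}\Big\{\sum_{u\in\Lambda,\,|u|<n}V_\varepsilon(u)\log\Big(e+\frac{b_u^2}{V_\varepsilon(u)}\Big)+\frac{L^2}{(1+n)^{2\beta}}\Big\}.\tag{13}$$

*Proof.* Apply Proposition 3 with $\mu=\mu_u$, $h_1=h$ and $p_0=1/\delta$. Together with (2) it gives $D(\mathcal A)^2\le CV_\varepsilon(u)$.

The estimator uses the six angles $\theta=j\pi/6$, $0\le j\le5$. If at most one of the six errors in (11) exceeds $r/2$ in modulus, then two of the three numbers lie within $r/\sqrt2$ of $a(u)$. Their median then lies within $r$ of $a(u)$. By Proposition 1(b),
$$\mathbf P\big(|\hat a_\varepsilon(u)-a(u)|>r\big)\le CD(\mathcal A)^2/r^2,\tag{14}$$
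and (12) follows.

For (13), write $d_j=\hat a_\varepsilon(u_j)-a(u_j)$, $b_j=b_{u_j}$, $b=L(1+n)^{-\beta}$ and
$$Q=\sum_{|u_j|<n}\min(|d_j|^2,b_j^2).$$
The triangle inequality gives $\sum_{j<J}|d_j|^2/b_j^2\le9$. Hence $\sum_{j<J}|d_j|^2\le9Q+9b^2$.

If $J<\infty$, the discarded coefficients satisfy $\sum_{j\ge J}|a(u_j)|^2\le b_J^2$. When $|u_J|\ge n$, this is at most $b^2$. When $|u_J|<n$, we use $\sum_{j\le J}|d_j|^2/b_j^2>1$. It implies $\sum_{j\le J}\min(|d_j|^2/b_j^2,1)\ge1$, and so $b_J^2\le Q$.

Projection does not increase the error. Therefore
$$\|\hat s_\varepsilon-s\|_{\mathscr L}^2\le C(\kappa)(Q+b^2).\tag{15}$$
Integrating (12) bounds $\mathbf EQ$ and yields (13). ∎

The integral in $V_\varepsilon(u)$ is the variance of the linear statistic with response $|h(v-u)|^2$. By the Fejér–Riesz–Akhiezer factorization, every nonnegative integrable response of type at most $2(S-\delta)$ has this form. So, up to the logarithmic factor, the blind estimator competes with an observer who knows $\sigma$, has the record $|t|\le T-\tau-2\delta$, and may use any filter with nonnegative response.

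The parameter $\varepsilon$ involves no trade-off, since the bound only improves as $\varepsilon$ decreases.

For a Muckenhoupt density and $T\ge2\tau$, one may take $\delta=S/2$ and $h(v)=\hat\chi(Tv)$. Then $M_\delta(h)$ is bounded, and the integral is of order at most $\sigma([u-1/T,u+1/T])$. Because of its logarithm, (13) does not improve on [1] in this class. Its content is that it holds for every $\sigma$.

## 5. Exact recovery

For a finite spectral measure, the values of the process on $[-T_0,T_0]$ determine all its other values exactly when the exponentials $e^{ivt}$, $|t|\le T_0$, are complete in $L^2$ of that measure. This is Krein's problem; see [11]. The classical predictor is built from the measure.

We need the following consequence of Poltoratski's solution of the type problem [13, Theorem 2 and the corollary noted after it].

**(P)** *Let $\mu$ be a finite measure. If the exponentials $e^{ivt}$, $|t|\le T_0$, are complete in $L^2(\mu)$, then for every $S_0>T_0$ those with $|t|\le S_0$ are complete in $L^4(\mu)$.*

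**Theorem 2.** *Let the noise be circular Gaussian. Suppose that for every $u\in\Lambda$*
$$\inf\Big\{\int|\hat\varphi|^2d\sigma:\ \varphi\in\mathscr D_{T_0},\ \hat\varphi(u)=1\Big\}=0.\tag{16}$$
*This holds in particular if $R(T_0,\sigma)=0$. Then for every $T>2T_0+\tau$,*
$$\lim_{\varepsilon\to0}R(\hat s_\varepsilon,\sigma)=0.$$

*Proof.* If (16) fails, then $|\hat\varphi(u)|$ is bounded by a multiple of $\|\hat\varphi\|_{L^2(\sigma)}$ on $\mathscr D_{T_0}$. By the Cameron–Martin theorem, the signals $0$ and $b_ue^{iut}$ then give equivalent laws, so $R(T_0,\sigma)>0$.

Now assume (16), fix $u$, and put $\mu=\mu_u$. By (2), there are $F_n\in\mathcal H_{T_0}$ with $F_n(0)=1$ and $\|F_n\|_{L^2(\mu)}\to0$. In particular, $\mu(\{0\})=0$.

*Step 1: the exponentials with $|t|\le T_0$ are complete in $L^2(\mu)$.* This is the classical argument of M. Riesz and Mergelyan. Suppose that a nonzero measure $\nu=g\mu$, $g\in L^2(\mu)$, annihilates them. Then so does $\bar\nu$. In each half-plane, one of these two measures has a Cauchy transform $\mathcal C(w)=\int(v-w)^{-1}\nu(dv)$ that is not identically zero. Call that measure $\nu$.

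Since $\nu$ annihilates $(F_n(v)-F_n(w))/(v-w)$,
$$|F_n(w)\,\mathcal C(w)|=\Big|\int\frac{F_n(v)}{v-w}\,\nu(dv)\Big|\le\frac{\|F_n\|_{L^2(\mu)}\|g\|_{L^2(\mu)}}{|\operatorname{Im}w|}.$$
The function $\mathcal C$ is a ratio of bounded analytic functions in the half-plane, so $\log|\mathcal C|$ is integrable over the unit half-disc. Averaging the subharmonic function $\log|F_n|$ over the unit disc gives
$$0=\log|F_n(0)|\le\log\|F_n\|_{L^2(\mu)}+O(1),$$
a contradiction.

*Step 2: filters that are small in $L^4(\mu)$.* Since $S>T_0$, we can choose $\delta>0$ and $S_0$ with $T_0<S_0<S-\delta$. Let $\Pi$ be a finite combination of exponentials with $|t|\le S_0$. Then
$$h(v)=\hat\chi(v)\big(1-v\Pi(v)\big)\tag{17}$$
belongs to $\mathcal H_{S-\delta}$, and $h(0)=1$. For each $\rho>0$,
$$\|h\|_{L^4(\mu)}\le\mu([-\rho,\rho])^{1/4}+\sup_v|v\hat\chi(v)|\cdot\big\|v^{-1}\mathbf 1_{|v|>\rho}-\Pi\big\|_{L^4(\mu)} .$$
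By (P), the right side can be made arbitrarily small.

*Step 3: conclusion.* Let $\eta>0$. Choose $h$ as in Step 2 with $\|h\|^2_{L^4(\mu)}<\eta$. Next choose $p_0>0$ such that $|h(ip)|\le2$ on $[0,p_0]$. Finally choose $h_1$ as in Step 2 with $\coth^2(\delta p_0/2)\|h_1\|^2_{L^4(\mu)}<\eta$.

Proposition 3 gives $\limsup_{\varepsilon\to0}D(\mathcal A)\le C\eta$. As $\eta$ is arbitrary, (14) shows that $\hat a_\varepsilon(u)-a(u)\to0$ in probability, uniformly in $s$. Hence $\mathbf EQ\to0$ in (15) for every $n$. Letting $n\to\infty$ completes the proof. ∎

For instance, take the positive bounded density $f(v)=\exp(-|v|/\log(e+|v|))$. By the Levinson–McKean theorem [13, Theorem 10], the exponentials from any interval are complete for this density and its translates. The filters (17) then give (16) for every $T_0>0$. So the signal is recovered exactly from any record with $T>\tau$, by an estimator that is told nothing about $f$.

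The same method continues the noise itself. A locally integrable path of subexponential mean growth is determined almost everywhere by its Laplace transforms at $p=1,2,\dots$, so it is enough to recover these.

**Theorem 3.** *Fix $T>2T_0>0$ and $p>0$. There are statistics $\ell^\pm_\varepsilon$ of a path on $[-T,T]$, not depending on the spectral measure, with the following property. Let $x$ be a measurable, centred, mean-square continuous stationary Gaussian process, real or circular, with spectral measure $\sigma$. If the exponentials with $|t|\le T_0$ are complete in $L^2(\sigma)$, then*
$$\ell^\pm_\varepsilon\longrightarrow\int_0^\infty e^{-pt}x(\pm t)\,dt\qquad\text{in probability as }\varepsilon\to0.$$

*Proof.* Fix $S$ with $T_0<S<T/2$. Put
$$z(t)=\tfrac12\big(x(t)+\overline{x(-t)}\big),\qquad c=\frac1{2p}\int_0^\infty e^{-pt}z(t)\,dt .$$

*Step 1: it suffices to recover $c$ from $z$ on $[-2S,2S]$.* In the circular case $x=z+iz'$, where $z'$ is built in the same way from $-ix$. Since $z(-t)=\overline{z(t)}$, and likewise for $z'$, both transforms of $x$ are obtained.

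In the real case $4pc=\ell^++\ell^-$, where $\ell^\pm$ are the two transforms. Moving the origin to $d=T-2S$ gives $\int e^{-p|t-d|}x(t)\,dt$. This equals $e^{pd}\ell^++e^{-pd}\ell^-$ plus an observed integral over $[0,d]$. The two linear equations determine $\ell^\pm$.

*Step 2: the statistic.* Put
$$w(t)=\frac1{2p}\int e^{-p|t-t'|}z(t')\,dt'.$$
Then $w(t)=Z(e^{ivt})$, where $Z(F)=\int F(v)(v^2+p^2)^{-1}\operatorname{Re}\zeta(dv)$ and $\zeta$ is the random spectral measure of $x$. This $Z$ satisfies (3) with $\mu=(v^2+p^2)^{-2}\sigma$. The function
$$w_0(t)=w(t)-ce^{pt}-\bar ce^{-pt}=-\frac1p\int_0^t\sinh\big(p(t-t')\big)\,z(t')\,dt'$$
is observed on $[-2S,2S]$.

The form (4) with kernel $ce^{pt}+\bar ce^{-pt}$ is $c\,h(-ip)\overline{g(ip)}+\bar c\,h(ip)\overline{g(-ip)}$. For $\gamma\in\{1,i\}$ let
$$\mathcal A_\gamma=\{h\in\mathcal H:\ h(-ip)=1,\ h(ip)=\gamma\}.$$
Take the form with kernel $w_0$, add $i\varepsilon$, and compute $\Phi$ on $\mathcal A_\gamma$. By (5), this statistic equals $\Phi_Z-2\operatorname{Re}(c\bar\gamma)$. By Proposition 1(a), it remains to show that $D(\mathcal A_\gamma)\to0$.

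*Step 3: a small decaying filter.* Let $F$ minimize $N$ on the closed affine subspace $\mathcal F=\mathcal H\cap(v+ip)\mathcal A_\gamma$. Put $\vartheta=N(F)^2>0$.

Let $l$ be the polynomial of degree at most one with $l(-ip)=1$ and $l(ip)=\gamma$. For $\Pi$ as in (17), with $T_0<S_0<S$, the function
$$(v+ip)(v^2+p^2)\,\frac{\hat\chi(v)}{\hat\chi(ip)}\,\Big(\frac{l(v)}{v^2+p^2}-\Pi(v)\Big)$$
lies in $\mathcal F$. By (P), its $L^4(\mu)$-norm can be made arbitrarily small. Hence $\vartheta\to0$ as $\varepsilon\to0$.

Taking $h=F/(v+ip)$ and $\phi=\phi_F$ in the definition of $D$, we get
$$D(\mathcal A_\gamma)\le p^{-2}\vartheta\,\big(I_W(p)+1\big).\tag{18}$$

*Step 4: the bound on $I_W(p)$.* Let $k$ be as in Proposition 2 with $\Delta=v^2+p^2$. Choose a polynomial $l_1$ of degree at most one with $l_1k\in\mathcal A_\gamma$. Since $|l_1(\pm ip)|=1/|k(ip)|$, Lagrange's formula gives
$$|l_1(v)|\le\frac{|v+ip|}{p\,|k(ip)|},\qquad v\in\mathbb R .$$
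The function $(v+ip)l_1k$ lies in $\mathcal F$. By (M) and the minimality of $k$,
$$\vartheta\le\frac{\|\Delta k\|_W^2}{p^2|k(ip)|^2}\le\frac{N(\Delta\hat\chi)^2}{p^2|k(ip)|^2}.$$
The last numerator is bounded for $\varepsilon\le1$. Proposition 2 now gives $I_W(p)\le\log(1/\vartheta)+O(1)$, so the right side of (18) tends to zero. ∎

## 6. Limits of blind estimation

The fourth power in Theorem 1 is forced by the problem.

**Theorem 4.** *Fix $T>0$, $u\in\Lambda$, $2\le q<4$, $m\ge0$, and any $S>\delta>0$, not necessarily related to $T$. For every $\eta>0$ there are spectral measures $\sigma_\pm$ and filters $h_\pm\in\mathcal H_{S-\delta}$ with $h_\pm(0)=1$ such that:*

*(i) $\ \log^m\!\big(eM_\delta(h_\pm)\big)\int|h_\pm(v-u)|^q\,\sigma_\pm(dv)<\eta$;*

*(ii) for every estimator $\hat a$ based on $[-T,T]$ there are $s\in\mathscr L_*$ and one of the two noises for which $\mathbf P(|\hat a-a(u)|\ge b_u/4)\ge c_0$. Here $c_0>0$ is absolute.*

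*Proof.* After modulation and scaling we may take $u=0$ and $b_u=2$. Use constant signals $s=a$, $|a|\le2$, and the noises
$$dX_\pm=\xi e^{\pm i\omega t}dt+C_T\,\omega^2\,dB .$$
Here $\xi$ is standard complex normal, $B$ is an independent complex Brownian motion, and $C_T$ depends only on $T$.

The filter $h_\pm(v)=(1\mp v/\omega)\hat\chi(v)$ vanishes at the atom of $\sigma_\pm$. Thus $\int|h_\pm|^qd\sigma_\pm=O(\omega^{4-q})$ and $M_\delta(h_\pm)=O(1/\omega)$ as $\omega\to0$. This gives (i).

For (ii), let $a_0$ be uniform on the unit disc, and let $\xi_0$ be independent and uniform on the annulus $\frac12\le|\xi_0|\le1$. In the model $\pm$ put $(a,\xi)=(a_0\mp\xi_0,\ \pm\xi_0)$.

The two drifts differ by $2\xi_0(\cos\omega t-1)$, which is at most $\omega^2T^2$ in modulus. For large $C_T$, the two conditional laws given $(a_0,\xi_0)$ are therefore within $1/2$ in total variation. The two values of $a$ differ by at least 1. So the two probabilities of the event $|\hat a-a|\ge\frac12$ add up to at least $\frac12$.

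In either model, the law of $(a,\xi)$ is at most $C$ times the product of the uniform law on $|a|\le2$ and the true law of $\xi$. This proves (ii). ∎

For $q=2$, the theorem shows that no blind estimator of an amplitude is within a constant factor of the known-noise accuracy for all $\sigma$. This remains so if the blind observer has a record longer by any fixed factor.

Gaussianity cannot be dropped either. Let $\psi$ be a smooth real function with a large period $P$ and mean zero, equal to 1 outside one unit interval per period. Write $\psi=\psi_1-\psi_2$, where $\psi_1$ collects the harmonics with numbers $4^j\le|n|<2\cdot4^j$, $j\ge0$. With $t_0$ uniform on $[0,P]$, the processes $x_k(t)=\psi_k(t+t_0)$ are bounded, centred and strictly stationary.

Both spectral measures have long gaps and no atom at zero. By Beurling's gap theorem [13, Theorem 6], the exponentials from any interval are complete for each of them. An observer who knows the covariance can therefore use the filters (17) to estimate an added constant with arbitrarily small variance from any interval.

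However, $x_1=1+x_2$ on $[-T,T]$ with probability at least $1-(2T+1)/P$. So no estimator recovers the constant under both noises. For Gaussian noises with the same two spectral measures, exact blind recovery holds by Section 5.

## References

1. V. Solev, *Estimation of function from noisy data*, SAPS VII, Le Mans, 2009.
2. V. N. Solev, Zap. Nauchn. Sem. POMI **454** (2016), 261–275; **466** (2017), 289–299; **495** (2020), 277–290; **526** (2023), 193–206; **544** (2025), 314–328.
3. M. S. Ginovyan, *Asymptotic behavior of the variance of the BLUE for the mean of stationary processes*, arXiv:2604.17705.
4. A. Juditsky, A. Nemirovski, *Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities*, arXiv:0809.0814.
5. D. M. Ostrovskii, *Near-optimal and tractable estimation under shift-invariance*, arXiv:2411.03383.
6. T. Espinasse, F. Gamboa, J.-M. Loubes, *Estimation error for blind Gaussian time series prediction*, arXiv:1002.0152.
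7. N. Dokuchaev, *Predictors for discrete time processes with energy decay on higher frequencies*, arXiv:1112.1478.
8. A. E. Ingham, *Some trigonometrical inequalities with applications to the theory of series*, Math. Z. **41** (1936), 367–379.
9. B. Simon, T. Wolff, *Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians*, Comm. Pure Appl. Math. **39** (1986), 75–90.
10. M. Aizenman, S. Molchanov, *Localization at large disorder and at extreme energies: an elementary derivation*, Comm. Math. Phys. **157** (1993), 245–278.
11. H. Dym, H. P. McKean, *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*, Academic Press, 1976.
12. D. Shanks, *Non-linear transformations of divergent and slowly convergent sequences*, J. Math. and Phys. **34** (1955), 1–42.
13. A. Poltoratski, *A problem on completeness of exponentials*, Ann. of Math. **178** (2013), 983–1016. Theorem numbers follow arXiv:1006.1840.
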